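\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\grank}{grank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cyc}{cyc}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\one}{\mathbf 1}

\title{Sensor and Actuator Densities for Structural Functional Observability and Output Controllability of Sparse Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many sensors are needed to estimate, and how many actuators are needed to steer, a positive fraction of the states of a large sparse network with generic weights. We consider directed networks that converge locally to a branching tree, such as configuration models with finite mean degree, and assume that a positive fraction of the nodes are targets with an incoming edge. We prove that the minimum number of sensors for structural functional observability (SFO) and the minimum number of unconstrained actuators for structural output controllability (SOC), divided by the network size, converge in probability. Both limits are expressed through the joint law of the degrees and the target marks. Dedicated sensors attain the first limit, and actuators of large bounded fan-out approach the second. When a fraction $f$ of the nodes is targeted uniformly, control needs at most, and estimation at least, $f$ times the density needed for the whole network. For Erd\H os--R\'enyi networks of large mean degree $d$, the two densities are asymptotic to $fe^{-d}$ and $\min\{f,e^{-d}\}$. In these networks, the fraction of states that randomly placed dedicated sensors can reconstruct jumps from nearly zero to nearly one at a sensor density asymptotic to $e^{-d}$.
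\end{abstract}

\noindent\textbf{Keywords:} Functional observability, output controllability, actuator/sensor selection, random networks, phase transition

\section{Introduction}

A basic question about a large network is how many independent signals are needed to control or observe it. For the full state, \citet{liu} expressed this number through a maximum matching and computed its density $n_D$ in random networks from the degree distribution. The theory of matchings in sparse graphs makes that computation rigorous \citep{ks,bls13}. In applications, however, often only a set of target states matters. The relevant properties are then structural output controllability (SOC) \citep{mp,gao} and structural functional observability (SFO) \citep{mont,zfd23}.

To our knowledge, the corresponding densities have not been determined. \citet{gao} studied the number of driver nodes as a function of the target fraction by simulating a greedy algorithm. \citet{mont} studied the number of sensors numerically, for targets with self-loops. \citet{zfd24} found closed forms for both minima when the state matrix is generically diagonalizable, and asked how common such matrices are. \citet{zhxl} then showed that sparse Erd\H os--R\'enyi (ER) digraphs fail this hypothesis with high probability. The closed forms therefore do not apply to the standard model in which $n_D$ is positive.

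In this paper, we determine both densities without any diagonalizability hypothesis. The networks have generic weights and converge locally to a branching tree (Assumption~\ref{ass}), so only a vanishing fraction of their nodes carry self-loops. The contributions are the following.
\begin{itemize}
\item Firstly, we compute the limiting generic rank of any family of target readings over a bounded time horizon (Theorem~\ref{th-rank}). The matching number is the case of a single time step.
\item Secondly, we obtain the minimal sensor density $\sigma$ and the minimal density $\alpha$ of unconstrained actuators (Theorem~\ref{th-main}). Targets may be correlated with degrees, provided that a positive fraction of the nodes are targets with an incoming edge. Dedicated sensors attain $\sigma$, and actuators of large bounded fan-out approach $\alpha$, although both constrained problems are NP-hard in general \citep{zfd23,cz}.
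\item Thirdly, for targets chosen uniformly with probability $f$, we prove $\alpha\le fn_D\le\sigma$ (Corollary~\ref{cor}). If in- and out-degrees are also independent, the actuator formula of \citet{zfd24} remains asymptotically exact (Theorem~\ref{th-indep}). It can fail for correlated degrees, and their sensor formula can be too small by an unbounded factor even on ER networks.
\item Lastly, for ER networks with uniform targets, we reduce $\sigma$ to a scalar Bellman equation (Theorem~\ref{th-er}). For large mean degree, we show that SFO saves almost no sensors over the two obvious designs, and that the set of reconstructible states undergoes a discontinuous transition (Theorem~\ref{th-asym}).
\end{itemize}

The proof of Theorem~\ref{th-rank} adapts the cavity method for matchings \citep{zm}, in the rigorous form of \citet{bls13} and \citet{lel}, to linkings in the dynamic graph used by \citet{mp}. Other borrowed ideas are credited where they appear.

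Sections~\ref{s-pre} and~\ref{s-prob} give the preliminaries and the problems. Section~\ref{s-det} bounds the two minima by ranks, and Section~\ref{s-rank} evaluates these ranks. Section~\ref{s-main} contains the placement results, and Section~\ref{s-con} concludes. Three longer proofs are in the Appendix.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$. The $v$th unit row vector is $e_v$, and $I_T$ has the rows $e_v$, $v\in T$. Set $O(A,C)=[C;CA;\dots;CA^{n-1}]$ and $Q(A,B)=[B,AB,\dots,A^{n-1}B]$. Limits of random quantities as $n\to\infty$ are in probability, and $o_P$ has the corresponding meaning. We use $0^0=1$ and $0\log0=0$.

\section{Preliminaries}\label{s-pre}

\textbf{Structured systems:} A structured matrix $\bar A\in\{0,*\}^{n\times n}$ has independent real parameters at its $*$ entries. A property is \emph{generic} if it holds outside a proper algebraic variety of parameters, and $\grank$ denotes generic rank. A \emph{generic realization} $A$ is one that has all of the finitely many generic properties under discussion. The digraph $\mathcal G(\bar A)$ has nodes $[n]$ and an edge $u\to v$ when $\bar A_{vu}=*$.

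\begin{lemma}[{\citealp{hm}; see \citealp[Lem.~3]{zfd24}}]\label{l-hm}
For generic $(A,C)$, all nonzero eigenvalues of $A$ are simple. If every node has a path to a measured node, then also $\rank[A-\lambda I;C]=n$ for all $\lambda\ne0$.
\end{lemma}

\textbf{Sparse random networks:} The \emph{type} of a node consists of its in-degree $D^-$, its out-degree $D^+$, and a mark from a finite set. Fix a law of types with $\E D^-=\E D^+=d\in(0,\infty)$. It defines a random directed tree $\T$, whose root has this law. A node discovered as the head of an edge receives an independent type from the law size-biased by $D^-$. A node discovered as a tail receives one from the law size-biased by $D^+$. In both cases the discovering edge counts towards its degree.

\begin{assumption}\label{ass}
The marked digraphs $\mathcal G(\bar A_n)$ have $dn+o_P(n)$ edges and converge locally to $\T$. That is, for every $R$, the fraction of nodes whose ball of undirected radius $R$ has a given marked isomorphism type tends to the corresponding probability for the root of $\T$.
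\end{assumption}

This standard property holds for directed configuration models whose empirical type laws and mean degrees converge. It also holds for the ER network, in which each entry of $\bar A_n$ is $*$ independently with probability $d/n$. There $D^-$ and $D^+$ are independent Poisson variables. Independent marking preserves the property. See \citet{vdh} for background. We use two immediate facts.
\begin{itemize}
\item[(F1)] If a function of a node depends on a ball of fixed radius and is bounded by a constant times $1+D^-+D^+$, its average over $[n]$ tends to its expectation at the root.
\item[(F2)] A nonnegative function of an edge of $\T$ has the same expected sum over the incoming and over the outgoing edges of the root. Both equal $d$ times its expectation when the two \emph{branches} at the edge are independent, with the size-biased laws above.
\end{itemize}

\section{SFO, SOC and the placement problems}\label{s-prob}

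Consider $\dot{\mathbf x}=A\mathbf x+B\mathbf u$, $\mathbf y=C\mathbf x$, with a nonempty target set $T\subseteq[n]$. Let $\bar I_T$ be the pattern of $I_T$, and let $W_T$ be the row space of $O(A,I_T)$ for generic $A$.

The triple $(\bar A,\bar C,\bar I_T)$ is SFO if, for almost all realizations, the target states are determined by the inputs and outputs. Equivalently, $W_T$ lies in the row space of $O(A,C)$ for generic $(A,C)$ \citep[Prop.~2]{zfd23}. A general structured functional reduces to this case, with $T$ the set of its nonzero columns \citep[Cor.~5]{zfd24}. The triple $(\bar A,\bar B,\bar I_T)$ is SOC if $\rank I_TQ(A,B)=|T|$ for some realization.

Let $p^*$ be the least number of rows of a pattern $\bar C$ giving SFO. Let $p^*_{\rm ded}$ be the same minimum for dedicated sensors, which have one $*$ per row. Let $m^*$ be the least number of columns of a pattern $\bar B$ giving SOC, and $m^*_N$ the same minimum with at most $N$ entries $*$ per column. For generically diagonalizable $\bar A$, \citet[Theos.~4, 6]{zfd24} proved
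\begin{align}
p^*&=\max\{1,\ \grank[\bar A;\bar I_T]-\grank\bar A\},\label{old-p}\\
m^*&=\max\{1,\ |T|-\grank\bar I_T\bar A\}.\label{old-m}
\end{align}

\section{Rank bounds for general systems}\label{s-det}

This section is deterministic. For a generic realization $A$ of an arbitrary $\bar A$, define
\[
g(T)=\dim W_T-\dim W_TA,\qquad \gamma(T)=\max_{j\ge1}\frac{|T|-\rank I_TA^j}{j}.
\]
Let $\cyc(\bar A)$ count the strongly connected components of $\mathcal G(\bar A)$ that contain a cycle, self-loops included.

\begin{proposition}\label{p-sensor}
We have $g(T)\le p^*\le p^*_{\rm ded}\le g(T)+\cyc(\bar A)$. The last bound is achieved with sensors placed inside $T$.
\end{proposition}

\begin{proof}
Let $\mathcal K$ be the left kernel of $A$. Rank--nullity gives
\begin{equation}\label{socle}
g(T)=\dim(W_T\cap\mathcal K).
\end{equation}
Suppose that $p$ sensors give SFO, and let $W\supseteq W_T$ be the row space of $O(A,C)$. The rows of $C$ span $W/WA$, so $g(T)\le\dim(W\cap\mathcal K)=\dim W/WA\le p$.

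For the upper bound, choose $g(T)$ targets whose unit vectors form a basis of $W_T/W_TA$. For every component that contains a cycle and has a path to $T$, add one target reachable from it. Call the resulting set $P$. We show that $W_P=W_T$.

Since $W_T=W_P+W_TA$, the matrix $A$ acts invertibly on $W_T/W_P$. Suppose this quotient is nonzero. Its dual is $\mathcal N_P/\mathcal N_T$, where $\mathcal N_P\supseteq\mathcal N_T$ are the complex unobservable subspaces. Thus $A$ has an eigenvalue $\lambda\ne0$ on $\mathcal N_P/\mathcal N_T$. As $\lambda$ is simple, its eigenvector $z$ lies in $\mathcal N_P\setminus\mathcal N_T$.

Apply Lemma~\ref{l-hm} to the subsystem of nodes that have a path to $P$. It shows that $z$ vanishes on these nodes. The other nodes with a path to $T$ induce an acyclic digraph, so $Az=\lambda z$ forces $z$ to vanish there as well. Hence $I_Tz=0$ and $z\in\mathcal N_T$, a contradiction.
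\end{proof}

\begin{proposition}\label{p-act}
For every integer $k\ge1$, we have $\gamma(T)\le m^*\le m^*_{k^3}\le\gamma(T)+2n/k+k$.
\end{proposition}

\begin{proof}
Write $C=I_T$. With $m$ inputs, $\rank CQ(A,B)\le jm+\rank CA^j$ for every $j$. This proves the first inequality.

For the last inequality, put $m=\lceil\max\{\gamma(T),n/k\}\rceil$. Let $Y_j=\im CA^j$ for $0\le j<k$, and let $Y_k=0$. Each $Y_j$ has codimension at most $jm$ in $\R^{|T|}$. For $B\in\R^{n\times m}$, let $K_j(B)=[CB,\dots,CA^{j-1}B]$, and let $\Delta_j$ be the codimension of $Y_j+\im K_j(B)$. Note that $\Delta_0=0$.

Start from the zero pattern $\bar B$. Add one $*$ at a time, as long as some addition decreases the generic value of $\Delta_1+\dots+\Delta_k$. This stops after at most $kn$ additions. Let $B$ be a generic realization of the final pattern.

We use an observation of \citet{fl}: if $\rank(M+tM')\le\rank M$ for all $t$, then $M'\ker M\subseteq\im M$. Fix $j\in[k]$ and regard $K_j(B)$ as a map into $\R^{|T|}/Y_j$. If it is injective, then $\Delta_j=0$ by dimension. Otherwise take a nonzero kernel vector, viewed as $m$ polynomials of degree less than $j$. Let its $l$th component be $u(s)=s^iu_0(s)$, where $i<j$ and $u_0(0)\ne0$. No change of a single entry in column $l$ of $B$ raises the rank. The observation, applied to each such entry, gives
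\begin{equation}\label{tangent}
\im Cu(A)\subseteq Y_j+\im K_j(B).
\end{equation}

If $j<k$, then $\gcd(u,s^j)=s^i$ shows that the right side of \eqref{tangent} contains $Y_i$. Thus $\Delta_j\le\Delta_i$, and induction gives $\Delta_j=0$ for all $j<k$. If $j=k$, simplicity of the nonzero eigenvalues gives $\dim\ker u_0(A)\le k-1$. Hence $\im Cu(A)$ has codimension at most $k-1$ in $Y_i$, and $\Delta_k\le k-1$.

Finally, delete the columns of $\bar B$ with more than $k^3$ entries. There are at most $n/k^2$ of them, so the rank of $K_k(B)$ falls by at most $n/k$. At most $n/k+k-1$ dedicated inputs on targets restore full rank.
\end{proof}

\section{Generic ranks in sparse networks}\label{s-rank}

Fix a horizon $k\ge1$. Let the mark of each node $v$ specify a set $J_v\subseteq\{0,\dots,k\}$ of \emph{reading times}. Let $M_n$ be the matrix with rows $e_vA^t$, for $v\in[n]$ and $t\in J_v$.

For $x,y\in[0,1]^k$ and a random type $(D^-,D^+,J)$, put $a_0=1$, $y_{k+1}=0$, and
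\[
a_t=1-(1-x_t)^{D^-}\quad(1\le t\le k),\qquad
b_t=1-\one_{\{t\notin J\}}(1-y_{t+1})^{D^+}\quad(0\le t\le k).
\]
Define
\begin{equation}\label{S}
S(x,y)=\sum_{t=0}^k\E[a_tb_t]-d\sum_{t=1}^kx_ty_t.
\end{equation}
Call $(x,y)$ \emph{stationary} if all partial derivatives of $S$ vanish, that is, if for $t\in[k]$
\begin{equation}\label{stat}
d\,x_t=\E\big[D^+\one_{\{t-1\notin J\}}a_{t-1}(1-y_t)^{D^+-1}\big],\qquad
d\,y_t=\E\big[D^-b_t(1-x_t)^{D^--1}\big].
\end{equation}
Terms with a zero degree factor are zero.

\begin{theorem}\label{th-rank}
Under Assumption~\ref{ass}, $n^{-1}\grank M_n$ tends to the minimum of $S$ over its stationary points in $[0,1]^{2k}$.
\end{theorem}

The proof, given in the Appendix, uses the \emph{dynamic graph}. Its vertices are the pairs $(v,t)$ with $0\le t\le k$. It has an edge $(u,t-1)\to(v,t)$ for each edge $u\to v$ and each $t\in[k]$. Its \emph{sources} are the vertices of layer $0$, and its \emph{sinks} are the $(v,t)$ with $t\in J_v$. Let $\lambda_n$ be the largest number of vertex-disjoint source--sink paths, where paths of length zero are allowed. By Menger's theorem, $\lambda_n$ is also the least size of a \emph{separator}, a vertex set meeting all source--sink paths.

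Because the same weights occur in every layer, linkings need not give generic ranks exactly \citep{mp}. The next lemma, also proved in the Appendix, shows that the loss is negligible here.

\begin{lemma}\label{l-link}
Always $\grank M_n\le\lambda_n$. Under Assumption~\ref{ass}, with $k$ fixed, $\grank M_n=\lambda_n-o_P(n)$.
\end{lemma}

The space $W_T$ involves a horizon of order $n$, so we also need to interchange two limits. Let $\tau\in\{0,1\}$, part of the mark, indicate whether a node is a target.

\begin{proposition}\label{p-hor}
Suppose Assumption~\ref{ass} holds and $\E[D^-\tau]>0$. Let exactly the targets be read at every time $t\ge1$, and let the marks specify the readings at time $0$. Let $r_k$ be the limit in Theorem~\ref{th-rank} for the readings up to time $k$. Then the generic rank of all readings, divided by $n$, tends to $\lim_kr_k$.
\end{proposition}

\begin{proof}
The sequence $r_k$ is nondecreasing, and the lower bound is immediate. For the upper bound, let $k=l(R+1)$ and take a minimum separator $Z$ for horizon $k$. Since $|Z|\le n$, some window of layers $t,\dots,t+R$ within $1,\dots,k$ contains at most $n/l$ vertices of $Z$.

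Let $Z'$ consist of the nodes $v$ that have a path to $T$ and for which $(v,t)$ can be reached from a source while avoiding $Z$. Then $Z\cup(Z'\times\{t\})$ is a separator for every longer horizon. By Lemma~\ref{l-link}, it remains to bound $|Z'|$.

Suppose $v\in Z'$ has a path of length at most $R$ to $T$. The copy of this path starting at $(v,t)$ ends at a sink, so it meets $Z$ in the window. Thus $v$ is within distance $R$ of a set of at most $n/l$ nodes. For any $K$, the number of such $v$ is at most $Kn/l$ plus the number of nodes whose ball of radius $2R$ has more than $K$ nodes.

Every other $v\in Z'$ starts a path of length $R$ and has no target within $R$ forward steps. In a breadth-first forward exploration of $\T$, each new node is a target with probability $\delta=\E[D^-\tau]/d$, independently of the past. This local event therefore has probability at most $(1-\delta)^R$. Apply (F1), and let $l$, then $K$, then $R$ tend to infinity.
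\end{proof}

\section{Minimal sensor and actuator placement in sparse networks}\label{s-main}

\subsection{General degree distributions}

Let $f=\E\tau$. For a finite set $J$ of times, let $r(J)$ be the minimum stationary value of \eqref{S} when targets have reading set $J$ and other nodes are not read. Define
\[
\rho_j=r(\{j\}),\qquad \omega_0=\lim_{k\to\infty}r(\{0,\dots,k\}),\qquad \omega_1=\lim_{k\to\infty}r(\{1,\dots,k\}).
\]
These numbers depend only on the law of $(D^-,D^+,\tau)$.

\begin{theorem}\label{th-main}
Suppose Assumption~\ref{ass} holds and $\E[D^-\tau]>0$. Then
\[
\frac{p^*}{n},\ \frac{p^*_{\rm ded}}{n}\ \longrightarrow\ \sigma\doteq\omega_0-\omega_1,
\qquad
\frac{m^*}{n}\ \longrightarrow\ \alpha\doteq\max_{j\ge1}\frac{f-\rho_j}{j}.
\]
Moreover, $n^{-1}\dim W_T\to\omega_0$, and $m^*_{k^3}/n\le\alpha+2/k+o_P(1)$ for each fixed $k$.
\end{theorem}

\begin{proof}
Proposition~\ref{p-hor} gives $n^{-1}\dim W_T\to\omega_0$ and $n^{-1}\dim W_TA\to\omega_1$. In a family of disjoint cycles, at most $n/R$ have length at least $R$, and only $o_P(n)$ are shorter. Hence $\cyc(\bar A_n)=o_P(n)$, and Proposition~\ref{p-sensor} gives the sensor limits.

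By Theorem~\ref{th-rank}, the $j$th term in $\gamma(T)/n$ tends to $(f-\rho_j)/j$. That term always lies in $[0,1/j]$, so $\gamma(T)/n\to\alpha$. Now apply Proposition~\ref{p-act} for each $k$.
\end{proof}

\begin{remark}
Algorithm~3 of \citet{zfd24} is optimal among designs that measure only targets, by their Theorem~5. The last statement of Proposition~\ref{p-sensor} shows that it attains the density $\sigma$.
\end{remark}

\subsection{Uniform targets}

From now on, Assumption~\ref{ass} holds and each node is a target independently with probability $f\in(0,1]$. We display the dependence on $f$. The density for the whole network is $n_D=1-\rho_1(1)$.

\begin{corollary}\label{cor}
For uniform targets, $\sigma(f)$ and $\alpha(f)/f$ are nondecreasing, $\sigma(f)/f$ is nonincreasing, and
\[
\alpha(f)\le fn_D\le\sigma(f)\le\min\{f,n_D\}.
\]
\end{corollary}

\begin{proof}
Obtain $T'$ by keeping each node of $T$ independently with probability $r$. A subset of independent rows is independent, so $\rho_j(rf)\ge r\rho_j(f)$. Therefore $\alpha(rf)\le r\alpha(f)$.

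If $P\subseteq T$ gives a basis of $W_T/W_TA$, then $P\cap T'$ gives independent vectors modulo $W_{T'}A\subseteq W_TA$. Therefore $\sigma(rf)\ge r\sigma(f)$. Equation~\eqref{socle} shows that $\sigma$ is nondecreasing, and $g(T)\le|T|$ gives $\sigma(f)\le f$.

Finally, $g([n])=n-\rank A$ and $n-\rank A^j\le j(n-\rank A)$. Hence $\sigma(1)=\alpha(1)=n_D$.
\end{proof}

Let $\Phi_\pm(x)=1-\E(1-x)^{D^\pm}$.

\begin{theorem}\label{th-indep}
Suppose the targets are uniform and $D^-$, $D^+$ are independent. Then \eqref{old-m} holds up to $o_P(n)$, and
\[
\alpha(f)=f-\rho_1(f)=\max_{0\le x\le1}\Big\{f\big[1-\Phi_-(x)+x\Phi_-'(x)\big]-\Phi_+\big(f\Phi_-'(x)/d\big)\Big\}.
\]
\end{theorem}

\begin{proof}
Put $Y(x)=f\Phi_-'(x)/d$ and $X(x)=\Phi_+'(Y(x))/d$. Both map $[0,1]$ continuously into itself. Let
\[
P(x)=\Phi_+(Y(x))+f\Phi_-(x)-d\,xY(x).
\]
For horizon one, the stationary values of $S$ are the values of $P$ at the fixed points of $X$. On $(0,1)$ we have $P'=d\,Y'\cdot(X-x)$ and $Y'\le0$. Moving from any $x$ in the direction of $X(x)-x$, until a fixed point is reached, does not increase $P$. Thus $\rho_1(f)=\min P$, which is the matching formula of \citet{bls13} in this setting.

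Now let $j\ge2$ and take a stationary point attaining $\rho_j(f)$. Then $y_j=Y(x_j)$. Put $b=\Phi_+(y_j)$ and $c=f\Phi_-(x_j)-d\,x_jy_j$. Concavity of $\Phi_-$ gives $c\ge0$, and $b+c=P(x_j)\ge\rho_1(f)$.

By independence, the expectations in \eqref{S} factor. The first $j-1$ coordinates of $x$ and $y$ therefore form a stationary point for horizon $j-1$ and target density $b$, with value $\rho_j(f)-c$. The function $\rho_{j-1}$ is nondecreasing and $1$-Lipschitz on $[0,1]$, because adding a row raises a rank by zero or one. Consequently,
\[
\rho_j(f)\ge c+\rho_{j-1}(b)\ge\rho_{j-1}(f)+c-\max\{f-b,0\}\ge\rho_{j-1}(f)-\big(f-\rho_1(f)\big).
\]
Induction gives $f-\rho_j\le j(f-\rho_1)$, so the maximum in Theorem~\ref{th-main} occurs at $j=1$.
\end{proof}

\begin{example}
Independence of the degrees cannot be dropped. Take cubic graphs of growing girth. Make every vertex and every edge a node, and direct each vertex to its three edges. Then $(D^-,D^+)$ equals $(0,3)$ with probability $2/5$ and $(2,0)$ otherwise. For horizon one, \eqref{stat} reads $x=(1-y)^2$ and $y=f(1-x)$. When $f\le1/2$, the only solution is $(x,y)=(1,0)$, so $f-\rho_1=2f/5$. But $A^2=0$, and Theorem~\ref{th-main} gives $\alpha=f/2$.
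\end{example}

\subsection{Erd\H os--R\'enyi networks}

Fix $d>0$ and $f\in(0,1)$. Put $\ell=-\log(1-f)$ and $\psi(x)=1-x+x\log x$. Note that $\psi(x)\ge(1-x)^2/2$ on $[0,1]$. For $s\in[0,1)$, define
\[
c_s(a,x)=a-x+x\log\frac{x}{(1-s)a},
\]
with $c_s(a,0)=a$, and $c_s(0,x)=\infty$ for $x>0$. As a function of $x$, this has minimum $sa$, attained at $x=(1-s)a$. For $a\in[0,1]$, set
\begin{equation}\label{bell}
V_0(a)=fa,\qquad V_{k+1}(a)=\min_{0\le x\le(1-f)a}\big\{c_f(a,x)+V_k(1-e^{-dx})\big\}.
\end{equation}
Substituting $x=au$ shows inductively that each $V_k$ is concave and nondecreasing, with $0\le V_k(a)\le a$. The $V_k$ are thus $1$-Lipschitz. They increase with $k$, so they converge uniformly to a fixed point $V$ of the recursion. Define
\[
\Omega(l)=\min_{0\le x\le1}\big\{\psi(x)+V(1-e^{-dx})+lx\big\},\qquad l\ge0.
\]
Every minimizer satisfies $x\le e^{-l}$, because the expression is strictly increasing beyond that point. In particular, $\Omega(\ell)=V(1)$. Let $x_*(f)$ be the smallest minimizer for $l=\ell$.

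Let $\varphi_n(f)$ be the fraction of nodes $v$ with $e_v\in W_T$. These are the states that can be reconstructed from dedicated sensors on $T$.

\begin{theorem}\label{th-er}
For ER networks with uniform targets and $0<f<1$,
\[
\alpha(f)=\max_{0\le x\le1}\{fe^{-dx}-\psi(x)\},\qquad \sigma(f)=\Omega(\ell)-\Omega(0).
\]
The function $x_*$ is nonincreasing, and $\varphi_n(f)\to1-x_*(f)$ at each of its continuity points.
\end{theorem}

\begin{proof}
Suppose each node is read at time $t$ with probability $f_t$, independently of its degrees, and $f_t<1$ for $t<k$. In this proof $a_t$ and $b_t$ denote their expectations. Thus $a_0=1$, $a_t=1-e^{-dx_t}$, and $b_t=1-(1-f_t)e^{-dy_{t+1}}$. Equations~\eqref{stat} become
\begin{equation}\label{stat-er}
x_t=(1-f_{t-1})a_{t-1}e^{-dy_t},\qquad y_t=b_te^{-dx_t}.
\end{equation}
By the first equation, a stationary value of $S$ equals
\[
\Psi(x)=\sum_{t=0}^{k-1}c_{f_t}(a_t,x_{t+1})+f_ka_k.
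\]

Conversely, $\Psi$ is lower semicontinuous and coercive on $[0,\infty)^k$, so it has a minimizer. This minimizer is positive. Indeed, if $x_t$ were its first zero coordinate, all later coordinates would vanish, and the right derivative in $x_t$ would be $-\infty$. Define $y$ by the first equation of \eqref{stat-er}. Then $\nabla\Psi=0$ is the second equation. Backward induction gives $y_t\in[0,1]$, and hence $x_t\le(1-f_{t-1})a_{t-1}$. The limit in Theorem~\ref{th-rank} is therefore $\min\Psi$, with or without these last constraints.

Taking $k=1$, $f_0=0$, $f_1=f$ and using Theorem~\ref{th-indep} gives the formula for $\alpha$, also for $f=1$. Next take $f_0=1-e^{-l}$ and $f_t=f$ for $t\ge1$. Dynamic programming and Proposition~\ref{p-hor} show that the limiting rank density is $\Omega(l)$. Thus $\omega_0=\Omega(\ell)$ and $\omega_1=\Omega(0)$.

For $\varphi_n$ we add random unit rows, as in the pinning method used by \citet{co}. Draw a Poisson number of independent uniform nodes, with mean $\varepsilon n$, and let $U$ be the set drawn. Then $T\cup U$ is a uniform set of density $f'=1-e^{-\ell-\varepsilon}$. Add the corresponding unit vectors to $W_T$ one at a time. By the previous paragraph, the dimension grows by $n[\Omega(\ell+\varepsilon)-\Omega(\ell)]+o_P(n)$.

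All intermediate spaces lie between $W_T$ and $W_{T\cup U}$. The conditional probability that a draw raises the dimension thus lies between $1-\varphi_n(f')$ and $1-\varphi_n(f)$. The martingale law of large numbers yields
\[
1-\varphi_n(f')-o_P(1)\le\frac{\Omega(\ell+\varepsilon)-\Omega(\ell)}{\varepsilon}\le1-\varphi_n(f)+o_P(1).
\]
The quotient is at most $x_*(f)$ and at least any minimizer for $\ell+\varepsilon$. As $\varepsilon\downarrow0$, limit points of these minimizers are minimizers for $\ell$, so the quotient tends to $x_*(f)$. Hence, for $f<f'<1$,
\begin{equation}\label{sandwich}
\varphi_n(f)-o_P(1)\le1-x_*(f)\le\varphi_n(f')+o_P(1).
\end{equation}
Both remaining claims follow from \eqref{sandwich}.
\end{proof}

\begin{theorem}\label{th-asym}
Consider ER networks with uniform targets, letting $n\to\infty$ first.
\begin{itemize}
\item[(a)] For fixed $d$, as $f\downarrow0$, we have $\sigma(f)/f\to1$ and $\alpha(f)/f\to e^{-d}$.
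\item[(b)] As $d\to\infty$, uniformly in $f\in(0,1]$,
\[
\sigma(f)=(1+o(1))\min\{f,e^{-d}\},\qquad \alpha(f)=(1+o(1))fe^{-d}.
\]
\item[(c)] There are $\delta_d\to0$ and $f_c(d)=(1+o(1))e^{-d}$ such that the following holds for each sufficiently large fixed $d$. With probability tending to one, $\varphi_n(f)\le\delta_d$ if $f<f_c(d)$, and $\varphi_n(f)\ge1-\delta_d$ if $f>f_c(d)$.
\end{itemize}
\end{theorem}

The proof is in the Appendix. By (b), the best sensor design for large $d$ is hardly better than the cheaper of two obvious ones: measuring every target, or observing the entire network. Control saves a factor $f$ over controlling the entire network.

\begin{remark}[Failure of the sensor formula]
The ER model is invariant under transposition. The right side of \eqref{old-p}, divided by $n$, therefore tends to
\[
f+\rho_1(1-f)-\rho_1(1)=n_D-\alpha(1-f).
\]
At $f=e^{-d}$ this is $o(e^{-d})$ by (b), whereas $\sigma(f)=(1+o(1))e^{-d}$. Outside the diagonalizable class, \eqref{old-p} can thus be too small by an unbounded factor on the same networks where \eqref{old-m} is asymptotically exact.
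\end{remark}

\section{Conclusions}\label{s-con}

We have determined the minimal sensor and actuator densities for targets in sparse networks that converge locally to a branching tree. The two densities agree when every state is a target, but can differ by an arbitrarily large factor otherwise. Our results do not determine the density of dedicated actuators. They also do not cover independent self-loops on a positive fraction of the nodes, or identify the least mean degree at which the reconstructible fraction jumps.

\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{l-link}}]
Let $\mathcal A$ be the weighted adjacency matrix of the dynamic graph, with $k$ subdiagonal blocks equal to $A$. Obtain $\Lambda$ from $I-\mathcal A$ by deleting the rows of the sources and the columns of the $s$ sinks. Its kernel consists of the trajectories $(z,Az,\dots,A^kz)$ that vanish at the sinks. Hence
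\[
\rank M_n=\rank\Lambda+s-kn.
\]
The same identity holds if the $k$ blocks have independent weights. In that case the generic rank of the reading matrix is $\lambda_n$ \citep{lin}. The generic rank of $\Lambda$ is then the matching number $\mu$ of its bipartite graph, since scaling the rows makes all nonzero entries independent. Thus $\lambda_n=\mu+s-kn$. As $\rank\Lambda\le\mu$ always, the first claim follows.

For the second claim, set every weight equal to one. We show $\rank\Lambda\ge\mu-o_P(n)$. This kind of comparison between rank and matching number goes back to \citet{bls11}. The argument below uses the determinant idea of \citet{luck}.

Fix $\Delta\ge2$ and $R$. Delete the rows and columns of all copies of nodes that have total degree at least $\Delta$, or lie on an undirected cycle of length at most $2R$. Loops and pairs of opposite edges count as cycles. This lowers $\mu$ by at most $2(k+1)n\,\mathbb P(D^-+D^+\ge\Delta)+o_P(n)$. A cycle in the remaining bipartite graph gives one in the dynamic graph, which projects to a non-backtracking closed walk in the network. So the remaining bipartite graph has degrees at most $\Delta$ and no cycle of length at most $2R$.

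A maximum matching now selects a square submatrix $\Lambda'$, of order $\mu'$, which we arrange to have a nonzero diagonal. Multiply its diagonal entries by unit complex numbers $\theta_i$ to obtain $\Lambda_\theta$. The coefficient of $\prod_i\theta_i$ in $\det\Lambda_\theta$ is $\pm1$, so $|\det\Lambda_\theta|\ge1$ for some $\theta$. The eigenvalues of $\Lambda_\theta\Lambda_\theta^*$ then lie in $[0,\Delta^2]$ and have product at least one. For $\delta\in(0,1)$, at most $\mu'\log\Delta^2/\log(\Delta^2/\delta)$ of them are below $\delta$.

A closed walk of length at most $2R$ crosses every edge equally often in both directions. Hence the traces of the first $R$ powers of $\Lambda_\theta\Lambda_\theta^*$ do not depend on $\theta$, and
\[
\mu'-\rank\Lambda'\le\operatorname{tr}\big(I-\Lambda'\Lambda'^*/\Delta^2\big)^R
\le\mu'\Big[\frac{\log\Delta^2}{\log(\Delta^2/\delta)}+(1-\delta/\Delta^2)^R\Big].
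\]
Let $R\to\infty$, then $\delta\to0$, then $\Delta\to\infty$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th-rank}}]
By Lemma~\ref{l-link}, it suffices to treat $\lambda_n$. In the dynamic graph of $\T$, each edge $e=(v,w)$ will carry a forward message $\xi_e$ and a backward message $\eta_e$. Apart from the layer, $\xi_e$ will depend only on the branch of $\T$ on the tail side of $e$, and $\eta_e$ only on the branch on the head side. A vertex \emph{receives} the $\xi$ on its incoming edges and the $\eta$ on its outgoing edges. The messages received by one copy of the root come from different branches, so they are independent given the type of the root.

For Boolean messages, let $n_v^-$ and $n_v^+$ be the sums of the received $\xi$ and $\eta$, respectively. Set $n_v^-=\infty$ at sources and $n_v^+=\infty$ at sinks. A subscript $v\setminus e$ omits the term of $e$. Consider the rules
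\begin{equation}\label{rules}
\xi_e=\one\{n_v^-\ge1,\ n^+_{v\setminus e}=0\},\qquad
\eta_e=\one\{n_w^+\ge1,\ n^-_{w\setminus e}=0\}.
\end{equation}
Suppose the messages on edges entering layer $t$ have means $x_t$ and $y_t$. Equations~\eqref{stat} say exactly that \eqref{rules} reproduces these means.

Call $v$ \emph{blocked} if $n_v^-\ge2$ and $n_v^+\ge1$. For the copy of the root in layer $t$, we have $\E[a_tb_t]=\mathbb P(n^-\ge1,n^+\ge1)$. At a stationary point, also $d\,x_ty_t=\mathbb P(n^-=1,n^+\ge1)$ for $t\ge1$. At such a point, therefore,
\begin{equation}\label{blocked}
S(x,y)=\E[\text{number of blocked copies of the root}].
\end{equation}

\emph{Upper bound.} Call $v$ \emph{open} if $n_v^+\ge1$ or $n_v^-=0$. Every sink is open, and every open source is blocked. Suppose \eqref{rules} holds on $e=(v,w)$ and $w$ is open but not blocked. Then $v$ is open. If $\xi_e=0$, this follows from the first rule. If $\xi_e=1$, then $n_w^+\ge1$ and $n_w^-=1$, so $\eta_e=1$.

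Fix a stationary point and initialize the messages to the numbers $x_t,y_t$. Update all messages repeatedly, replacing each right side of \eqref{rules} by its probability when its arguments are independent bits with the current means. The updates are multi-affine, and their arguments come from distinct branches. By \eqref{stat} and induction, the successive values of a message form a bounded martingale as its branch is revealed generation by generation. They converge almost surely, and the limits are fixed by the update.

Let $h_v$ and $z_v$ be the probabilities that $v$ is open and blocked, respectively, when it receives independent bits with these limiting means. Given $e=(v,w)$, sample the bits received by $v$ and $w$ along all other edges, and define the two bits on $e$ by \eqref{rules}. Each endpoint then receives independent bits with the correct means. The implication above gives
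\begin{equation}\label{frac}
h_w\le h_v+z_w.
\end{equation}
Also $h=1$ at sinks and $h=z$ at sources. So $z$ sums to at least one along every source--sink path.

On the finite network, compute $h$ and $z$ from $R$ rounds of updates. The conditions at sources and sinks still hold. Summing along $\lambda_n$ disjoint paths gives
\[
\lambda_n\le\sum_vz_v+\sum_{(v,w)}\max\{h_w-h_v-z_w,0\}.
\]
Divide by $n$ and apply (F1). The first term tends to $S(x,y)$ by \eqref{blocked}. The limit of the second tends to zero as $R\to\infty$, by \eqref{frac} and dominated convergence. Thus $\lambda_n/n\le S(x,y)+o_P(1)$ for every stationary point.

\emph{Lower bound.} Fix $\beta>0$ and use nonnegative real messages. Let $s_v^-$ be the sum of the received $\xi$, plus $\beta$ if $v$ is a source. Let $s_v^+$ be the sum of the received $\eta$, plus $1$ if $v$ is a sink. Consider
\begin{equation}\label{soft}
\xi_e=\frac{s_v^-}{1+s_v^-s^+_{v\setminus e}},\qquad
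\eta_e=\frac{s_w^+}{1+s_w^+s^-_{w\setminus e}}.
\end{equation}
Given $\eta$, the first equation determines $\xi$ layer by layer, as a nonincreasing function of $\eta$. The second determines $\eta$ from $\xi$ in the same way. Alternate these steps, starting from $\eta=0$. The $\xi$ decrease, and the $\eta$ increase while staying below the finite values obtained from $\xi=0$. The limits solve \eqref{soft}. Each iterate depends on a bounded part of the appropriate branch. By induction, $\xi$ is nondecreasing and $\eta$ is nonincreasing in $\beta$.

Define
\[
q_v=\frac{s_v^-s_v^+}{1+s_v^-s_v^+},\qquad
q_e=\frac{\xi_e\eta_e}{1+\xi_e\eta_e}=\frac{s_v^-\eta_e}{1+s_v^-s_v^+}=\frac{\xi_es_w^+}{1+s_w^-s_w^+},
\]
where the last two equalities follow from \eqref{soft}. The incoming $q_e$ sum to $q_v$ unless $v$ is a source. The outgoing $q_e$ sum to at most $q_v$, with equality unless $v$ is a sink. So $q$ is a flow with unit vertex capacities. Let $\Theta(\beta)$ be the expectation of $q_v$ at the source copy of the root.

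On a finite network, the value of such a flow is at most the size of any separator. This follows by summing the conservation equations over the vertices reachable from the sources while avoiding the separator. If conservation holds only approximately, the bound acquires the sum of the absolute errors. Apply this to the messages after $R$ iterations, using the first expression for $q_e$. The errors at a vertex are bounded by a constant times $1+D^-+D^+$, and on $\T$ they tend to zero as $R\to\infty$. By (F1),
\begin{equation}\label{low}
\lambda_n/n\ge\Theta(\beta)-o_P(1).
\end{equation}

Now let $\beta\to\infty$, and set $\hat\xi_e=\one\{\xi_e\to\infty\}$ and $\hat\eta_e=\one\{\lim\eta_e>0\}$. By \eqref{soft}, these bits satisfy \eqref{rules}. Their means therefore form a stationary point $(\hat x,\hat y)$. With respect to these bits, let $\mathcal Y$ be the set of vertices with $n^+\ge1$. Let $\mathcal Z\subseteq\mathcal Y$ be the blocked vertices, and let $\mathcal E$ be the edges with $\hat\eta_e=1$. Write $q(\cdot)$ for the expected sum of $q$ over the members of a set located at copies of the root. By (F2), edges may be located at either end.

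The expected flow absorbed at sinks is $\Theta(\beta)$. An edge $e\notin\mathcal E$ leaving $v\in\mathcal Y$ has $q_e\le\eta_e/s_v^+\to0$. Every edge of $\mathcal E$ has its head in $\mathcal Y\setminus\mathcal Z$, by \eqref{rules}. Bounded convergence thus gives
\[
q(\mathcal Y)\le\Theta(\beta)+q(\mathcal E)+o(1)\le\Theta(\beta)+q(\mathcal Y\setminus\mathcal Z)+o(1).
\]
On $\mathcal Z$ we have $s_v^-\to\infty$ and $\lim s_v^+>0$, so $q_v\to1$. By \eqref{blocked}, $\liminf_\beta\Theta(\beta)\ge S(\hat x,\hat y)$. Together with \eqref{low} and the upper bound, this proves the theorem and shows that $(\hat x,\hat y)$ attains the minimum.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th-asym}}]
Using $x_*$ as a trial point for $\Omega(0)$ gives
\begin{equation}\label{sx}
\sigma(f)\ge\ell x_*(f)\ge fx_*(f).
\end{equation}
Starting from any $a_0$, choose successive minimizers $x_{t+1}$ in the equation for $V(a_t)$, and put $a_{t+1}=1-e^{-dx_{t+1}}$. Along this trajectory,
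\begin{equation}\label{traj}
V(a_0)\ge\sum_{t\ge0}c_f(a_t,x_{t+1})\ge f\sum_{t\ge0}a_t,\qquad\text{so }a_t\to0.
\end{equation}

(a) We have $fe^{-d}\le\alpha(f)\le fe^{-d}+d^2f^2/2$. The lower bound takes $x=1$ in Theorem~\ref{th-er}. The upper bound uses $e^{-dx}\le e^{-d}+d(1-x)$ and $\psi(x)\ge(1-x)^2/2$.

For sensors, let $a=\max\{x_*/(1-f),1-e^{-d}\}$. The trial point $x=1-f$ gives $V(1)\le f+V(a)$. The trial point $x_*$ gives
\[
V(a)\le V(1)-(1-a+x_*\log a)\le V(1)-\psi(a).
\]
Hence $1-a\le\sqrt{2f}$. Once $\sqrt{2f}<e^{-d}$, this forces $a=x_*/(1-f)$. So $x_*\to1$, and \eqref{sx} together with $\sigma\le f$ proves (a).

(b) Fix $\varepsilon\in(0,1)$ and let $\kappa=(1+\varepsilon)e^{-d}$. We claim that for large $d$, all $a\in(0,1]$ and all $0<x\le(1-\kappa)a$,
\begin{equation}\label{key}
x+x\log\frac{(1-\kappa)a}{x}\le\kappa a+(1-\kappa)(1-e^{-dx}).
\end{equation}
\begin{itemize}
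\item Let $x\le d^{-3}$. Applying $\log u\le u-1$ to $u=\kappa a/x$ bounds the left side by $\kappa a+x(d-\log(1+\varepsilon))$. The right side is at least $\kappa a+x(d-\kappa d-1/(2d))$.
\item Let $d^{-3}\le x\le d^{-1/2}$. The left side is at most $x(1+3\log d)$. By concavity, $1-e^{-dx}\ge x\sqrt d\,(1-e^{-\sqrt d})$.
\item Let $x\ge d^{-1/2}$. Since $x>\kappa$, the worst case is $a=1$. Write $x=(1-\kappa)(1-u)$. The left side is at most $(1-\kappa)(1-u^2/2)$, so it suffices to show $e^{-dx}\le\kappa+(1-\kappa)u^2/2$. If $u\le d^{-2}$, then $e^{-dx}\le e^{-d+d\kappa+1/d}\le\kappa$. Otherwise, use $e^{-dx}\le e^{-\sqrt d}\le d^{-4}/4$.
\end{itemize}

Take $f=\kappa$. Inequality~\eqref{key} says that $c_f(a_t,x_{t+1})\ge(1-\kappa)(a_t-a_{t+1})$, which also holds when $x_{t+1}=0$. By \eqref{traj}, $\omega_0=V(1)\ge1-\kappa$.

The trial point $x=(1-f)ae^{-d}$, with $V(1-e^{-dx})\le dx$, gives $V(a)\le a(1-(1-f)e^{-d})$. Hence $\omega_1\le V(1-e^{-d})\le1-2e^{-d}+O(e^{-2d})$, and
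\[
\sigma(\kappa)\ge(1-\varepsilon-o(1))e^{-d}.
\]
Next, put $a=1$ and $x=(1-\kappa)z$ in \eqref{key}. This gives $e^{-dz}-\psi(z)\le\kappa/(1-\kappa)$ on $[0,1]$, so $e^{-d}\le n_D\le\kappa/(1-\kappa)$. By Corollary~\ref{cor} and the lower bound in (a), for every $f$,
\[
\min\{f/\kappa,1\}\,\sigma(\kappa)\le\sigma(f)\le\min\{f,n_D\},\qquad fe^{-d}\le\alpha(f)\le fn_D.
\]
Since $\varepsilon$ is arbitrary, (b) follows.

(c) Let $\epsilon_d=e^{-\sqrt d}+d^{-1/2}(1+\tfrac12\log d)$. Start the trajectory in \eqref{traj} at $a_0\ge1-e^{-\sqrt d}$, and take the first $t$ with $x_{t+1}<d^{-1/2}$. Then $a_t\ge1-e^{-\sqrt d}$, so for every $f\in(0,1)$,
\[
V(a_0)\ge c_f(a_t,x_{t+1})\ge a_t-x_{t+1}(1-\log x_{t+1})\ge1-\epsilon_d.
\]
If $x_*\ge d^{-1/2}$, it follows that $\psi(x_*)+1-\epsilon_d\le V(1)\le1$. Thus
\[
x_*(f)<d^{-1/2}\qquad\text{or}\qquad x_*(f)\ge1-\sqrt{2\epsilon_d}.
\]
Let $f_c=\sup\{f:x_*(f)\ge d^{-1/2}\}$, which is positive by the proof of (a). Monotonicity of $x_*$ and \eqref{sandwich} give the claimed jump, with $\delta_d=2\sqrt{2\epsilon_d}$.

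It remains to locate $f_c$. For $f<f_c$, \eqref{sx} gives $f(1-\sqrt{2\epsilon_d})\le n_D$. Hence $f_c\le(1+o(1))e^{-d}$.

Suppose now that $f_c<f<e^{-d}$. Enlarge $T$ to a uniform set $T'$ of density $e^{-d}$ by adding an independent set of density at most $e^{-d}$. At most a fraction $d^{-1/2}+o_P(1)$ of all nodes have $e_v\notin W_T$. Added nodes with $e_v\in W_T$ can be discarded without changing $W_{T'}$. Therefore $\sigma(e^{-d})\le f+d^{-1/2}e^{-d}$. Letting $f\downarrow f_c$ and using (b) gives $f_c\ge(1-o(1))e^{-d}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Bordenave et al.(2011)]{bls11} Bordenave, C., Lelarge, M., Salez, J., 2011. The rank of diluted random graphs. Ann. Probab. 39, 1097--1121.
\bibitem[Bordenave et al.(2013)]{bls13} Bordenave, C., Lelarge, M., Salez, J., 2013. Matchings on infinite graphs. Probab. Theory Related Fields 157, 183--208.
\bibitem[Coja-Oghlan et al.(2019)]{co} Coja-Oghlan, A., Erg\"ur, A.A., Gao, P., Hetterich, S., Rolvien, M., 2019. The rank of sparse random matrices. arXiv:1906.05757.
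\bibitem[Czeizler et al.(2018)]{cz} Czeizler, E., Wu, K.-C., Gratie, C., Kanhaiya, K., Petre, I., 2018. Structural target controllability of linear networks. IEEE/ACM Trans. Comput. Biol. Bioinform. 15, 1217--1228.
\bibitem[Flanders(1962)]{fl} Flanders, H., 1962. On spaces of linear transformations with bounded rank. J. London Math. Soc. 37, 10--16.
\bibitem[Gao et al.(2014)]{gao} Gao, J., Liu, Y.-Y., D'Souza, R.M., Barab\'asi, A.-L., 2014. Target control of complex networks. Nat. Commun. 5, 5415.
\bibitem[van der Hofstad(2024)]{vdh} van der Hofstad, R., 2024. Random Graphs and Complex Networks, Vol. 2. Cambridge University Press.
\bibitem[Hosoe and Matsumoto(1979)]{hm} Hosoe, S., Matsumoto, K., 1979. On the irreducibility condition in the structural controllability theorem. IEEE Trans. Automat. Control 24, 963--966.
\bibitem[Karp and Sipser(1981)]{ks} Karp, R.M., Sipser, M., 1981. Maximum matchings in sparse random graphs. Proc. FOCS, 364--375.
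\bibitem[Lelarge(2012)]{lel} Lelarge, M., 2012. A new approach to the orientation of random hypergraphs. Proc. SODA, 251--264.
\bibitem[Lindstr\"om(1973)]{lin} Lindstr\"om, B., 1973. On the vector representations of induced matroids. Bull. London Math. Soc. 5, 85--90.
\bibitem[Liu et al.(2011)]{liu} Liu, Y.-Y., Slotine, J.-J., Barab\'asi, A.-L., 2011. Controllability of complex networks. Nature 473, 167--173.
\bibitem[L\"uck(1994)]{luck} L\"uck, W., 1994. Approximating $L^2$-invariants by their finite-dimensional analogues. Geom. Funct. Anal. 4, 455--481.
\bibitem[Montanari et al.(2022)]{mont} Montanari, A.N., Duan, C., Aguirre, L.A., Motter, A.E., 2022. Functional observability and target state estimation in large-scale networks. Proc. Natl. Acad. Sci. USA 119, e2113750119.
\bibitem[Murota and Poljak(1990)]{mp} Murota, K., Poljak, S., 1990. Note on a graph-theoretic criterion for structural output controllability. IEEE Trans. Automat. Control 35, 939--942.
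\bibitem[Zdeborov\'a and M\'ezard(2006)]{zm} Zdeborov\'a, L., M\'ezard, M., 2006. The number of matchings in random graphs. J. Stat. Mech., P05003.
\bibitem[Zhang et al.(2023)]{zfd23} Zhang, Y., Fernando, T., Darouach, M., 2023. Functional observability, structural functional observability and optimal sensor placement. arXiv preprint.
\bibitem[Zhang et al.(2024)]{zfd24} Zhang, Y., Fernando, T., Darouach, M., 2024. Generic diagonalizability, structural functional observability and output controllability. arXiv:2409.17100.
\bibitem[Zhang et al.(2026)]{zhxl} Zhang, Y., Han, Y., Xia, Y., Li, A., 2026. On diagonalizable systems with random structure. arXiv:2601.21710.
\end{thebibliography}

\end{document}
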